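# Nearly tight iteration bounds in relative scale for methods of polynomial bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a logarithmic factor, how many iterations a method of polynomial bandwidth needs for the seven optimization problems that Richtárik solves simultaneously in relative scale. These include centrally symmetric linear programming, basis pursuit and $c$-optimal design. The data are $m$ vectors in $\mathbf R^n$. An iteration is a pass over the data in which at most $n^b$ bits, the *bandwidth*, are carried from one vector to the next. Randomization, computation and the storage attached to each vector are unrestricted. For large $b$, one iteration can therefore solve polynomially many weighted least-squares problems.

We prove that for fixed $b$, $m\ge n^{b+4/3}$ and $K\le\sqrt n/(23b)$, estimating the optimal value within a factor $K$ takes $\Omega((n/K^2)^{1/3})$ iterations, even for data with entries $0,\pm1$. No complexity assumption is used. On such data, a deterministic reweighted least-squares method attains this bound up to a factor $O(\log n)$, provided $b\ge3$, $m$ is polynomial in $n$ and $K$ is bounded away from $1$. For $m\ge n^{b+4}$, exact solution takes $\Omega(n/\log^2n)$ iterations.

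We close with consequences for Chebyshev regression and the design of experiments.

**Keywords:** relative scale, iteration complexity, lower bounds, iteratively reweighted least squares, ellipsoidal rounding, basis pursuit, optimal design, pointer chasing.

**Mathematics Subject Classification:** 90C05, 90C06, 90C60, 68Q17, 62K05.

## 1 Introduction

This paper is about the *iteration complexity* of the problem

$$\varphi^*=\min_x\{\varphi(x):\langle d,x\rangle=1\},\qquad \varphi(x)=\max_{1\le i\le m}|\langle a_i,x\rangle|,$$

and of six other problems that Richtárik [22] showed to be equivalent to it. Accuracy is measured in *relative scale*: we accept an error of a factor $K=1+\delta$.

Two points on the trade-off between accuracy and effort are well known. An ellipsoidal rounding gives $K=O(\sqrt n)$ after $O(\log m)$ rounds of weighted least squares [8]. A constant $K$ is reached after roughly $n^{1/3}$ rounds [15]. The idea of [22] is to turn the rounding procedure itself into an optimization procedure, which raises the question of whether optimizing can be made as cheap as rounding.

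We answer this for methods in which the data vectors interact only through polynomially many aggregated bits per iteration. The usual reweighting, gradient and interior-point methods are of this kind. For this class, and for tall enough data, a factor $K$ costs about $T$ iterations, where

$$K^2\,T^3\approx n .$$

Both known points lie on this curve.

### 1.1 Results: overview

Methods of bandwidth $n^b$ are defined in Section 2.2. They may be randomized, and they include all multi-pass streaming algorithms with $n^b$ bits of memory. In this overview $b$ is fixed.

1. *Lower bound* (Theorem 8). If $m\ge n^{b+4/3}$ and $n\ge512b^2K^2$, a method of bandwidth $n^b$ needs more than
$$\frac1{16}\Big(\frac{n}{b^2K^2}\Big)^{1/3}$$
iterations to estimate $\varphi^*$ within a factor $K$. In particular, polylogarithmically many iterations improve on the factor $\sqrt n$ of ellipsoidal rounding by at most a polylogarithmic factor.

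2. *Upper bound* (Theorem 11). For integer data and $K\le\sqrt n$ bounded away from $1$, a deterministic method needs only $O((n/K^2)^{1/3}\log m)$ iterations. In each it carries at most an $n\times n$ integer matrix and one further integer.

3. *High accuracy* (Theorem 9). If $m\ge n^{b+4}$ and $\delta\le n^{-2}$, the number of iterations is at least $\min\{n,\ n^{1/3}\ln^{2/3}(1/\delta)\}$, up to powers of $\log n$.

The lower bounds are the main contribution. They do not apply when $m=O(n)$, or to methods that exchange information about all $m$ vectors at once. We also do not determine the complexity for polynomially small $\delta$. There a gap remains between $n^{1/3}$ and the roughly $\sqrt n$ iterations of interior-point methods [17].

### 1.2 Earlier work

After rounding, Nesterov's method [19] takes $O(\sqrt{n\ln m}/\delta)$ gradient steps. The rank-one methods of [22] take $O(\Gamma/\delta)$ steps, plus a term independent of $\delta$, if certain quantities generated along the way stay below $\Gamma$. The exponent $1/3$ appeared for maximum flow in Christiano et al. [6], and for regression in [5, 11, 3], in terms of $m$. Jambulapati, Liu and Sidford [15] obtained $n^{1/3}\delta^{-2/3}$ linear system solves, up to logarithms. Clarkson's algorithm [7] finds an exact solution in $O(n\log m)$ passes with memory polynomial in $n$ and $\log m$ [1].

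Nemirovski [18] proved a lower bound of nearly $n^{1/3}$ rounds for parallel methods that query a *local* oracle. Our instances have the same chain-like geometry. His theorem does not cover reweighted least squares, however, because the normal matrix depends on all the data. The same is true of the lower bound for ball oracles in [3].

The pass lower bounds for linear programming in [4, 13, 1] concern fixed dimension and do not exceed $\log m$. Total communication, as opposed to rounds, is studied in [23]. We know of no earlier lower bound for these problems that grows as a power of $n$ and holds for every polynomial bandwidth.

We borrow three tools:

- Pointer chasing is due to Papadimitriou and Sipser [21], and was used for distances in streamed graphs in [12]. Our proof of Lemma 6 follows Nisan and Wigderson [20] and Yehudayoff [24].
- Nearly orthogonal vectors made from graphs of polynomials go back to Kautz and Singleton [16]; see also [10].
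- The algorithm in Section 6 is the width reduction of [6], run on top of the rounding of [8], much as in [15]. We analyze it in full to obtain the dependence on large $K$ and to place it in our model.

### 1.3 Contents

Section 2 states the problems and the model. In Section 3 we construct instances whose optimal value depends on the end of a hidden path. Section 4 shows that this path can only be followed slowly. The lower bounds are derived in Section 5 and the matching algorithm in Section 6. Section 7 contains applications.

### 1.4 Notation and basic concepts

The vectors $d,a_1,\dots,a_m\in\mathbf R^n$ are nonzero, and $A=[a_1,\dots,a_m]$ has rank $n$. Coordinates are written as superscripts in brackets, and $e_k$ is a coordinate vector. We write $\Delta_m$ for the unit simplex and $[N]=\{1,\dots,N\}$. For $w\ge0$ let

$$G(w)=\sum_iw^{(i)}a_ia_i^T,\qquad \psi^2(w)=\langle d,G(w)^{-1}d\rangle,\qquad \gamma_i(w)=\langle a_i,G(w)^{-1}a_i\rangle .$$

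We shall often use the identity

$$\frac1{\langle g,G(w)^{-1}g\rangle}=\min_x\{\langle G(w)x,x\rangle:\langle g,x\rangle=1\},\qquad g\ne0. \tag{1}$$

It defines the left-hand side for singular $G(w)$ as well. It also shows that this side is concave and nondecreasing in $w$.

We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy, in natural logarithms. Pinsker's inequality is $\mathrm{TV}^2\le\mathrm{KL}/2$; see [9] for this and for basic facts about mutual information.

## 2 Problems and methods

### 2.1 The seven problems

Let $Q=\operatorname{conv}\{\pm a_i\}$. The problems are

$$
\begin{aligned}
&(P1)&&\min\{\varphi(x):\langle d,x\rangle=1\},\\
&(D1)&&\max\{\tau:\tau d\in Q\},\\
&(D'1)&&\min\{\tau>0:\tau d\notin\operatorname{int}Q\},\\
&(P2)&&\max\{\langle d,z\rangle:\varphi(z)\le1\},\\
&(D2)&&\min\{\|v\|_1:Av=d\},\\
&(P3)&&\min\{\psi(w):w\in\Delta_m\},\\
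&(D3)&&\max\{\langle d,Zd\rangle:Z\succeq0,\ \langle a_i,Za_i\rangle\le1\text{ for all }i\}.
\end{aligned}
$$

**Fact 1** ([22, Section 2]). *The first three problems have optimal value $\varphi^*$. The next three have optimal value $\psi^*=1/\varphi^*$, and the last has optimal value $(\psi^*)^2$. If $w\in\Delta_m$ and $G(w)y=d$, then $v^{(i)}=w^{(i)}\langle a_i,y\rangle$ is feasible for $(D2)$ and $\|v\|_1\le\psi(w)$.*

We call a number $\hat\psi$ a *$K$-estimate* if $\psi^*\le\hat\psi\le K\psi^*$. Our lower bounds hold for the task of producing this one number.

### 2.2 Methods of bounded bandwidth

Think of $a_i$ as stored at its own *site* $i$. At the start, the *public data* are $n$, $m$, $d$, $K$ and a random string independent of the instance.

**Definition 2.** In one iteration of a *method of bandwidth $B$*, a message of $B$ bits, initially zero, visits sites $1,\dots,m$ in this order. Site $i$ replaces it by an arbitrary function of $a_i$, the public data, and all messages the site has received so far. The message that leaves site $m$ is added to the public data. After $T$ iterations, the output is an arbitrary function of the public data.

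Here are some examples.

- *Rank-one methods.* The message carries the vector with the largest $|\langle a_i,y\rangle|$ seen so far. Once it is public, so is the update of [22, Algorithm 2].
- *Reweighted least squares.* Site $i$ computes $w^{(i)}$ by any rule from its own vector and the whole history. The message accumulates $G(w)$ to polynomially many bits. Every site can then solve systems in $G(w)$ and compute its own residuals and its own $\gamma_i(w)$.
- *Gradient, Newton and interior-point steps.* These consist of the operations above, coordinatewise operations on vectors in $\mathbf R^m$, sums and maxima.
- *Sampling and sketching.* The message carries polynomially many data vectors, or random combinations of them. The resulting subproblem may be solved exactly, at no charge.

Some bound on $B$ is needed, since a message long enough to hold $A$ solves the problem in one iteration.

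## 3 A family of hard instances

The idea is to embed a layered graph with very many vertices into a space of low dimension, so that $(D2)$ still detects whether a certain path exists.

### 3.1 Construction

Let $L,r\ge1$ be integers, let $q>r$ be a power of two, and let $N$ be even. Assume

$$L(q^2+1)\le n,\qquad N\le q^{r+1},\qquad LN+n\le m. \tag{2}$$

Let $\mathbf F$ be the field with $q$ elements. Choose distinct polynomials $f_1,\dots,f_N$ over $\mathbf F$ of degree at most $r$.

For each *layer* $j\in[L]$ reserve $q^2+1$ coordinates of $\mathbf R^n$. Denote the corresponding coordinate vectors by $e_{j,s,t}$, for $s,t\in\mathbf F$, and $h_j$. Vertex $u\in[N]$ of layer $j$ is represented by

$$g_{j,u}=\sum_{s\in\mathbf F}e_{j,s,f_u(s)} .$$

Vectors from different layers are orthogonal. Distinct polynomials agree in at most $r$ points, so

$$\langle g_{j,u},g_{j,u}\rangle=q,\qquad 0\le\langle g_{j,u},g_{j,u'}\rangle\le r\quad(u\ne u'). \tag{3}$$

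An instance is specified by permutations $\pi_1,\dots,\pi_L$ of $[N]$. For $u\in[N]$ put

$$
a_{j,u}=g_{j,u}-g_{j+1,\pi_j(u)}+h_j\quad(j<L),\qquad
a_{L,u}=\begin{cases}g_{L,u}+h_L&\text{if }\pi_L(u)\text{ is even},\\ h_L&\text{otherwise.}\end{cases}
$$

The data vectors are these $LN$ vectors, the $n$ coordinate vectors, and enough copies of $e_1$ to bring the total to $m$. Finally, let

$$d=g_{1,1}+h_1+\dots+h_L .$$

All entries are $0$ or $\pm1$, and $A$ has rank $n$. The vector $d$ does not depend on the permutations, and $a_{j,u}$ depends only on $\pi_j$. The *path* of the instance is the sequence

$$u_1=1,\qquad u_{j+1}=\pi_j(u_j),\quad j=1,\dots,L. \tag{4}$$

### 3.2 The optimal value

**Lemma 3** (Gap). *If $u_{L+1}$ is even, then $\psi^*\le L$. If $u_{L+1}$ is odd, then*

$$\psi^*\ge\max\Big\{\frac qr,\ L+\Big(1-\frac rq\Big)^L\Big\}.$$

*Proof.* If $u_{L+1}$ is even, the sum $\sum_ja_{j,u_j}$ telescopes to $d$. This is a feasible point of $(D2)$ with value $L$.

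Suppose $u_{L+1}$ is odd, so that $a_{L,u_L}=h_L$. Every data vector is then of one of four types:

- (a) $a_{j,u_j}$ with $j<L$;
- (b) $a_{j,u}$ with $j<L$ and $u\ne u_j$, in which case also $\pi_j(u)\ne u_{j+1}$;
- (c) $g_{L,u}+h_L$ with $u\ne u_L$;
- (d) a coordinate vector.

We exhibit two feasible points of $(P2)$. The first is

$$z=\frac1r\sum_{j=1}^Lg_{j,u_j}.$$

By (3), its inner product with a data vector is $0$ for type (a), lies in $[-1,1]$ for type (b), and lies in $[0,1]$ for types (c) and (d). Hence $\psi^*\ge\langle d,z\rangle=q/r$.

For the second, let $c_j=q^{-1}(1-r/q)^{j-1}$. Then $q(c_j-c_{j+1})=rc_j\le1$. Put

$$z'=\sum_{j=1}^L\big[c_j\,g_{j,u_j}+(1-rc_j)\,h_j\big].$$

For type (a) the inner product with $z'$ is $q(c_j-c_{j+1})+1-rc_j=1$. For type (b) it is

$$c_js-c_{j+1}s'+1-rc_j\qquad\text{for some }s,s'\in[0,r],$$

which lies in $[1-2rc_j,1]\subset[-1,1]$. For types (c) and (d) it lies in $[0,1]$. So $z'$ is feasible, and

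$$\psi^*\ge\langle d,z'\rangle=qc_1+L-r\sum_{j=1}^Lc_j=L+qc_{L+1}=L+(1-r/q)^L.\qquad\square$$

The exponent $1/3$ can be read off here. A gap of $K$ requires $q\approx rKL$, and the construction then uses $n\approx Lq^2\approx r^2K^2L^3$ coordinates. The number $N$ of vertices per layer affects only the degree $r$. Hence $N$ can be any fixed power of $n$ at the price of a constant factor.

## 4 Following a hidden path

We now show that short messages reveal the path (4) at a rate of about one vertex each. Since the values of a random permutation are dependent, we use the following bound on permanents.

**Fact 4** (Carlen, Lieb and Loss [2]). *If $\pi$ is a uniformly random permutation of $[N]$ and $F_1,\dots,F_N$ are nonnegative functions on $[N]$, then*

$$\mathbf E\prod_uF_u(\pi(u))\le\prod_u\Big(\frac1N\sum_{u'}F_u(u')^2\Big)^{1/2}.$$

Let $U$ be the uniform distribution on $[N]$, and let $\nu$ be the uniform distribution on its permutations.

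**Corollary 5.** *Let $\pi$ have any distribution $\mu$, and let $\mu_u$ be the distribution of $\pi(u)$. Then*

$$\sum_u\mathrm{KL}(\mu_u\|U)\le2\,\mathrm{KL}(\mu\|\nu).$$

*Proof.* Take $F_u=(N\mu_u)^{1/2}$ and $F(\pi)=\prod_uF_u(\pi(u))$. By Jensen's inequality and Fact 4,

$$\frac12\sum_u\mathrm{KL}(\mu_u\|U)-\mathrm{KL}(\mu\|\nu)=\mathbf E_\mu\ln\frac{F\nu}{\mu}\le\ln\mathbf E_\nu F\le0.\qquad\square$$

**Lemma 6** (Pointer chasing). *Let $N\ge80L^3B$ be even, with $\log_2N\le B$. Let $\pi_1,\dots,\pi_L$ be independent uniform permutations of $[N]$. One player knows those with even index, and another knows those with odd index. Following a deterministic protocol, they exchange messages $C_1,\dots,C_L$ of $B$ bits each, where $C_s$ is sent by the player who does not know $\pi_s$. Then any function of the messages equals the parity of $u_{L+1}$ with probability at most $\frac12+\frac1{\sqrt{40}}<\frac23$.*

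*Proof.* Let $H_s=(u_1,C_1,\dots,u_s,C_s)$, with $H_0$ empty. For $s\ge2$ the sender of $C_s$ knows $\pi_{s-1}$, and $u_1$ is a constant. So $(u_s,C_s)$ is a function of $H_{s-1}$ and the sender's input. This has two consequences.

First, fixing $H_{s-1}$ imposes separate conditions on the two inputs, so they remain independent given $H_{s-1}$. Second, since the sender does not hold $\pi_s$, this permutation has the same conditional distribution given $H_s$ as given $H_{s-1}$.

Define

$$\varepsilon_s=\mathbf E\,\mathrm{TV}\big(\operatorname{law}(u_{s+1}\mid H_s),U\big),\qquad D_s(u)=\mathrm{TV}\big(\operatorname{law}(\pi_s(u)\mid H_{s-1}),U\big).$$

The second consequence gives $\varepsilon_s=\mathbf ED_s(u_s)$. In particular, $\varepsilon_1=0$.

Let $s\ge2$. The function $D_s$ is determined by $H_{s-1}$ and takes values in $[0,1]$. Given $H_{s-1}$, the distribution of $u_s$ is at average distance $\varepsilon_{s-1}$ from $U$. Therefore

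$$\varepsilon_s\le\varepsilon_{s-1}+\frac1N\sum_u\mathbf ED_s(u).$$

By the inequalities of Jensen and Pinsker, followed by Corollary 5,

$$\Big(\frac1N\sum_u\mathbf ED_s(u)\Big)^2\le\frac1N\,\mathbf E\,\mathrm{KL}\big(\operatorname{law}(\pi_s\mid H_{s-1})\,\|\,\nu\big)\le\frac{2LB}N .$$

For the last step, note that the expectation is the mutual information between $\pi_s$ and $H_{s-1}$, and that $H_{s-1}$ takes at most $(N2^B)^L\le4^{LB}$ values.

Summing over $s$ gives $\varepsilon_L\le L\sqrt{2LB/N}\le1/\sqrt{40}$. The guess is a function of $H_L$, and each parity has probability $1/2$ under $U$. So the guess is correct with probability at most $1/2+\varepsilon_L$. $\square$

## 5 Lower bounds

We say that a method *achieves factor $K$* if, on every instance of the given dimensions with entries in $\{0,\pm1\}$, it outputs a $K$-estimate with probability at least $2/3$. The proofs use this only for the instances of Section 3.

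**Proposition 7.** *Let $N=80L^3B$. Suppose that (2) holds, that $\log_2N\le B$, and that*

$$KL<\max\{q/r,\ L+(1-r/q)^L\}. \tag{5}$$

*Then a method of bandwidth $B$ that achieves factor $K$ makes $T\ge(L+1)/2$ iterations.*

*Proof.* Suppose $2T\le L$, and draw $\pi_1,\dots,\pi_L$ independently and uniformly. Place the vectors $a_{j,u}$ with odd $j$ at the last sites, and all other data vectors before them.

The player who knows the permutations with even index simulates the first group of sites. The other player simulates the second group. An iteration takes two messages: the one that passes between the groups, and the one that is made public. The first sender does not know $\pi_1$, so the messages alternate as in Lemma 6. We append zero messages until there are $L$.

By Lemma 3 and (5), a $K$-estimate is at most $KL$ exactly when $u_{L+1}$ is even. So the messages and the random string determine a guess of the parity that is correct with probability at least $2/3$. By Lemma 6, this probability is at most $1/2+1/\sqrt{40}$ for every value of the random string, a contradiction. $\square$

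### 5.1 Relative scale

We can now prove our main result.

**Theorem 8.** *Let $b\ge1$ be an integer and let $K\ge1$, $n\ge512b^2K^2$ and $m\ge n^{b+4/3}$. Every randomized method of bandwidth $n^b$ that achieves factor $K$ makes*

$$\boxed{\,T>\frac1{16}\Big(\frac n{b^2K^2}\Big)^{1/3}}$$

*iterations.*

*Proof.* Take $B=n^b$, $r=8b$ and

$$L=\Big\lfloor\frac18\Big(\frac n{b^2K^2}\Big)^{1/3}\Big\rfloor .$$

Then $1\le L\le n^{1/3}/8$ and $n\ge8r^2K^2L^3$. Let $q$ be the largest power of two with $2Lq^2\le n$. This gives $L(q^2+1)\le n$ and

$$q^2>\frac n{8L}\ge\max\{r^2K^2L^2,\ n^{2/3}\}.$$

Hence $q>r$ and (5) holds. Next,

$$N=80L^3n^b\le n^{b+1}\le n^{8b/3}\le q^{r+1},\qquad LN+n\le\tfrac{80}{4096}\,n^{b+4/3}+n\le m .$$

Finally, $\log_2N\le2\log_2B\le B$. Proposition 7 gives $T\ge(L+1)/2$, which exceeds the stated bound. $\square$

The proof uses the bandwidth restriction only between the two groups of sites. The theorem therefore also holds for two machines of unlimited power that each hold a part of the data and exchange $n^b$ bits per iteration.

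### 5.2 High accuracy

The second certificate in Lemma 3 lets us use smaller fields, and hence longer paths.

**Theorem 9.** *Let $b\ge1$ be an integer and let $n\ge2$, $m\ge n^{b+4}$ and $0<\delta\le n^{-2}$. Put $r=\lceil(b+3)\log_2n\rceil$ and $\ell=\ln(1/\delta)$. Every randomized method of bandwidth $n^b$ that achieves factor $1+\delta$ makes*

$$T\ge\Big\lfloor\frac1{64}\min\Big\{\frac n{r^2},\ \Big(\frac{n\ell^2}{r^2}\Big)^{1/3}\Big\}\Big\rfloor$$

*iterations. In particular, computing $\psi^*$ exactly takes at least $\lfloor n/(64r^2)\rfloor$ iterations.*

*Proof.* Take $B=n^b$ and

$$L=\Big\lfloor\min\Big\{\frac n{32r^2},\ \Big(\frac{n\ell^2}{128r^2}\Big)^{1/3}\Big\}\Big\rfloor .$$

If $L=0$, the claimed bound is zero. Otherwise choose $q$ as in the previous proof. Then $q^2>n/(8L)\ge4r^2$, and

$$(2rL/q)^2<32r^2L^3/n\le\ell^2/4 .$$

We have $1-t\ge e^{-2t}$ on $[0,1/2]$, and $L\le n\le\delta^{-1/2}$. It follows that

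$$(1-r/q)^L\ge e^{-2rL/q}>\sqrt\delta\ge\delta L .$$

This is (5) with $K=1+\delta$.

Since $1\le L\le n/32$, we also have $N=80L^3n^b\le n^{b+3}\le q^{r+1}$ and $LN+n\le n^{b+4}$. Moreover, $\log_2N\le4\log_2B\le B$. The claim follows from Proposition 7. $\square$

For $m$ polynomial in $n$, the $O(n\log m)$ passes of Clarkson's algorithm are thus optimal up to logarithmic factors.

## 6 A matching algorithm

In this section the data are integers of bit length at most $\sigma$, and $1<K=1+\delta\le\sqrt n$. We round the weights so that all communicated quantities are integers, which can be sent exactly.

### 6.1 Rounding

The following is the iteration of [8], with the weights rounded upward.

**Lemma 10.** *In $R=\lceil\log_2m\rceil$ iterations of bandwidth $O(n^2(\sigma+\log m))$ one can find a positive $p\in\Delta_m$ with $\gamma_i(p)\le4n$ for all $i$. At the end $G(p)$ is public and site $i$ knows $p^{(i)}$.*

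*Proof.* Let

$$w_1^{(i)}=\frac1m,\qquad w_{t+1}^{(i)}=\frac1m\big\lceil m\,w_t^{(i)}\gamma_i(w_t)\big\rceil .$$

Iteration $t$ accumulates $mG(w_t)$ and $m\|w_t\|_1$, which are integral.

The numbers $w_t^{(i)}\gamma_i(w_t)$ are the diagonal entries of an orthogonal projection of rank $n$. Hence $0<w_t^{(i)}\le1$ and $\|w_t\|_1\le n+1$ for all $t$. Moreover,

$$\prod_{t=1}^R\gamma_i(w_t)\le w_{R+1}^{(i)}/w_1^{(i)}\le m .$$

Let $w$ be the average of $w_1,\dots,w_R$. By the concavity in (1) and the inequality between arithmetic and geometric means,

$$\frac1{\gamma_i(w)}\ge\frac1R\sum_{t=1}^R\frac1{\gamma_i(w_t)}\ge m^{-1/R}\ge\frac12 .$$

So $p=w/\|w\|_1$ satisfies $\gamma_i(p)\le2(n+1)\le4n$. $\square$

### 6.2 Two kinds of steps

The algorithm combines damped versions of the two updates considered in [22], the multiplicative one and the rank-one one. Every design is mixed with $p$, which keeps the numbers $\gamma_i$ bounded. Put

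$$\theta=\frac{\delta}{8K},\qquad \Lambda=\ln(2m),\qquad \rho=\frac{4(nK)^{1/3}}{\sqrt\theta},\qquad P=\Big\lceil\frac{\rho\Lambda}{\theta^2K}\Big\rceil,\qquad M=\Big\lceil\frac{2\rho}{\theta^2}\Big\rceil .$$

---

**Algorithm 1 (Reweight)** Multiplicative and rank-one steps.

1. **Initialize:** compute $p$ by Lemma 10, and set $w^{(i)}=M$ for all $i$.
2. **Iterate** until $P$ multiplicative steps have been taken:
   - Set $W=\|w\|_1$ and $\bar w=(w/W+\theta p)/(1+\theta)$.
   - Set $y=G(\bar w)^{-1}d$, $\alpha=\langle d,y\rangle$ and $s_i=|\langle a_i,y\rangle|/\sqrt\alpha$.
   - *Rank-one step.* If $s_j>\rho$ for some $j$, add $\lceil\theta W/(4n)\rceil$ to $w^{(j)}$ for the first such $j$.
   - *Multiplicative step.* Otherwise record $\bar w$ and $x=y/\alpha$, and replace each $w^{(i)}$ by $\lceil w^{(i)}(1+\theta s_i/\rho)\rceil$.
3. **Output:** the average $\hat x$ of the recorded points, the recorded design $\hat w$ with the smallest value of $\psi$, and $\hat\psi=\psi(\hat w)$.

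---

A step takes two iterations in the sense of Definition 2. The first looks for $j$, and the second accumulates the new $G(w)$ and $W$. The initial $G(w)$ is known from the first iteration of Lemma 10.

### 6.3 Analysis

**Theorem 11.** *For integer data of bit length $\sigma$ and $1<K\le\sqrt n$, Algorithm 1 outputs $\hat w\in\Delta_m$ and $\hat x$ with*

$$\langle d,\hat x\rangle=1,\qquad \psi(\hat w)\,\varphi(\hat x)\le K .$$

*In particular, $\hat\psi$ is a $K$-estimate. The algorithm has bandwidth $O(n^2(\sigma+\theta^{-1}\log m))$ and makes at most*

$$\lceil\log_2m\rceil+2+10\,\theta^{-5/2}\Big(\frac n{K^2}\Big)^{1/3}\ln(2m)$$

*iterations.*

*Proof.* Note that $\theta<1/8$. We follow the total weight $W$ and the quantity

$$\mathcal E=1/\psi^2(\tilde w),\qquad\text{where}\quad\tilde w=w+\theta Wp=(1+\theta)W\bar w .$$

No coordinate of $\tilde w$ ever decreases, so $\mathcal E$ is nondecreasing by (1). The same identity shows that $\mathcal E\ge M(\varphi^*)^2$ at the start, and that $\mathcal E\le2W(\varphi^*)^2$ at all times.

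*A rank-one step.* Let $\kappa=\theta W/(4n)$. Since $W\ge Mn$, we have $\kappa\ge1$. So $\ln W$ grows by at most $2\kappa/W=\theta/(2n)$.

From $\tilde w\ge\theta Wp$ we get $\kappa\gamma_j(\tilde w)\le1$. The Sherman–Morrison formula now gives

$$\frac{\psi^2(\tilde w+\kappa e_j)}{\psi^2(\tilde w)}=1-\frac{\kappa s_j^2}{(1+\theta)W\,(1+\kappa\gamma_j(\tilde w))}\le1-\frac{\theta\rho^2}{16n}.$$

The new $\tilde w$ is at least $\tilde w+\kappa e_j$. Hence $\ln\mathcal E$ grows by at least $\theta\rho^2/(16n)$.

*A multiplicative step.* We have $\sum_i\bar w^{(i)}s_i^2=1$. By the Cauchy–Schwarz inequality,

$$\sum_iw^{(i)}s_i\le W\sqrt{1+\theta}\le W(1+\theta/2).$$

Rounding adds at most $m\le W/M\le W\theta^2/(2\rho)$ to the total weight. So $\ln W$ grows by at most $\theta(1+\theta)/\rho$.

*The number of steps.* Consider any moment of the run, and let $S$ be the number of rank-one steps taken so far. Put

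$$X=\Lambda+\frac{P\theta(1+\theta)}\rho,\qquad Y=\frac{S\theta}{2n}.$$

Initially $W=Mm$, so the estimates above give

$$\frac{\rho^2Y}8\le\ln\frac{2W}M\le X+Y. \tag{6}$$

Since $\rho^2\ge16/\theta\ge16$, this implies

$$Y\le16X/\rho^2\le\theta X. \tag{7}$$

By the choice of $P$, we have $X\le\Lambda+2\theta/\rho+2\Lambda/\theta\le4\Lambda/\theta$. Therefore

$$S\le\frac{32nX}{\theta\rho^2}\le\frac{8\Lambda}\theta\Big(\frac n{K^2}\Big)^{1/3},\qquad P\le1+\frac{4\Lambda}{\theta^{5/2}}\Big(\frac n{K^2}\Big)^{1/3}.$$

The algorithm thus terminates. As $8/\theta\le\theta^{-5/2}$, the iteration bound follows. By (6) and (7), $\ln W=O(\Lambda/\theta)$, which gives the bound on the bandwidth.

*Accuracy.* Fix $i$, and let $\bar s_i$ be the average of $s_i$ over the multiplicative steps. In these steps $s_i\le\rho$, so $1+\theta s_i/\rho\ge(1+\theta)^{s_i/\rho}$. At termination, therefore,

$$M(1+\theta)^{P\bar s_i/\rho}\le w^{(i)}\le W\le Me^{(1+\theta)X}.$$

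Using $\ln(1+\theta)\ge\theta/(1+\theta)$, we obtain

$$\bar s_i\le\frac{(1+\theta)^2\rho X}{\theta P}\le(1+\theta)^2(\theta K+1+\theta)\le1+6\theta K\le K .$$

Every recorded $x$ satisfies $\langle d,x\rangle=1$ and $|\langle a_i,x\rangle|=s_i/\sqrt\alpha\le s_i/\hat\psi$. Averaging gives $\varphi(\hat x)\le K/\hat\psi$. Hence $\psi^*\le\hat\psi\le K/\varphi^*=K\psi^*$. $\square$

By Fact 1, the output solves all seven problems. The points $\hat x$, $1/\hat\psi$, $K/\hat\psi$, $z=\hat\psi\hat x/K$ and $\hat w$ are within a factor $K$ of optimal for $(P1)$, $(D1)$, $(D'1)$, $(P2)$ and $(P3)$, respectively. The vector $v$ obtained from $\hat w$ is within a factor $K$ for $(D2)$, and $zz^T$ is within $K^2$ for $(D3)$. The coordinates of $\hat w$ and $v$ are held by the sites.

Theorems 8 and 11 together give the following.

**Corollary 12.** *Fix an integer $b\ge3$ and numbers $c\ge b+4/3$ and $\delta_0>0$. Let $n$ be large, $n^{b+4/3}\le m\le n^c$ and $1+\delta_0\le K\le\sqrt n/(23b)$. The least number of iterations in which a method of bandwidth $n^b$ achieves factor $K$ is*

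$$\Omega\big((n/K^2)^{1/3}\big)\qquad\text{and}\qquad O\big((n/K^2)^{1/3}\log n\big).$$

*The lower bound holds for randomized methods, and the upper bound is attained by a deterministic one.*

## 7 Applications

In the instances of Section 3, the vector $d$ is public and has entries $0$ and $1$. After reordering coordinates we may assume $d^{(1)}=1$. Each site can carry out the transformations below on its own, so they cost no iterations.

### 7.1 Chebyshev regression

Eliminating $x^{(1)}$ by means of the constraint turns $(P1)$ into

$$\min_{x^{(2)},\dots,x^{(n)}}\ \max_i\Big|a_i^{(1)}+\sum_{k\ge2}\big(a_i^{(k)}-a_i^{(1)}d^{(k)}\big)x^{(k)}\Big| .$$

This is an $\ell_\infty$ regression problem with $n-1$ unknowns and entries in $\{0,\pm1,\pm2\}$. Theorems 8 and 9 apply to it unchanged. For constant accuracy and $m\ge n^{b+4/3}$, no method of bandwidth $n^b$ can therefore improve the exponent $1/3$ of [15].

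### 7.2 Optimal design of statistical experiments

Problem $(P3)$ is the $c$-optimal design problem. For regression vectors $a_1',\dots,a_m'$ with information matrix $G'(w)=\sum_iw^{(i)}a_i'a_i'^T$, three other criteria are common:

- *$A$-optimality* minimizes $\operatorname{trace}G'(w)^{-1}$;
- *$E$-optimality* minimizes $\lambda_{\max}(G'(w)^{-1})$;
- *$D$-optimality* maximizes $(\det G'(w))^{1/n}$.

The last criterion is easy. If $p$ is the design of Lemma 10 for these vectors, then for every $w\in\Delta_m$,

$$\Big(\frac{\det G'(w)}{\det G'(p)}\Big)^{1/n}\le\frac1n\operatorname{trace}\big(G'(p)^{-1}G'(w)\big)\le4 .$$

So a constant factor takes only $\lceil\log_2m\rceil$ iterations. The other two criteria need polynomially many.

**Corollary 13.** *Let $b\ge1$ be an integer and let $K\ge1$, $n\ge2048b^2K$ and $m\ge n^{b+4/3}$. Consider a method of bandwidth $n^b$ that estimates the optimal value of the $A$-criterion, or of the $E$-criterion, within a factor $K$ with probability at least $2/3$. Suppose it does so for all spanning families of integer regression vectors with entries of size at most $2n$. Then it makes more than*

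$$\frac1{16}\Big(\frac n{4b^2K}\Big)^{1/3}$$

*iterations.*

*Proof.* Take an instance from Section 3. Let $F=[d,\ e_2/n,\dots,e_n/n]$ and $a_i'=F^{-1}a_i$. These are integer vectors with entries of size at most $2n$, and

$$G'(w)^{-1}=F^TG(w)^{-1}F .$$

The first diagonal entry of this matrix is $\psi^2(w)$. So both optimal values are at least $(\psi^*)^2$.

Now let $w$ be the average of an optimal design for $(P3)$ and the uniform design on the $n$ coordinate vectors. Then $\psi^2(w)\le2(\psi^*)^2$ by (1), and $G(w)\succeq I/(2n)$. Also $\psi^*\ge1$, because $e_1$ is feasible for $(P2)$. Hence

$$\lambda_{\max}(G'(w)^{-1})\le\operatorname{trace}G'(w)^{-1}\le2(\psi^*)^2+2\le4(\psi^*)^2 .$$

An estimate of either optimal value within a factor $K$ thus yields a $2\sqrt K$-estimate of $\psi^*$. Apply Theorem 8 with $2\sqrt K$ in place of $K$. $\square$

The optimal value of the $E$-criterion equals that of the covering semidefinite program

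$$\min\Big\{\sum_iw^{(i)}:\ \sum_iw^{(i)}a_i'a_i'^T\succeq I,\ w\ge0\Big\}.$$

The corrected version of [14] leaves open whether a class of programs containing these can be approximated in polylogarithmically many iterations. Corollary 13 shows that no method whose bandwidth is a fixed power of $n$ can do so.
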